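\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\BFC}{\mathrm{BF}^{\mathrm{C}}_{ij}}
\newcommand{\BFM}{\mathrm{BF}^{\mathrm{M}}_{ij}}
\newcommand{\sBFC}{\mathrm{sBF}^{\mathrm{C}}_{ij}}
\newcommand{\sBFM}{\mathrm{sBF}^{\mathrm{M}}_{ij}}

\begin{document}

\title{\bf Bayes factors for large Gaussian graphical models from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Leday and Richardson obtained closed-form Bayes factors for the conditional and
marginal independence of two Gaussian variables, valid for any sample size and
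any number of variables. This article derives both from one identity between
densities of a $2\times2$ matrix. Integrating the identity over diagonal
matrices gives the Bayes factors, and integrating it over the data gives their
null distributions. No marginal likelihood is computed, and the only integral
evaluated is a gamma integral. We also prove almost sure consistency. The
original statement of the conditional Bayes factor has one term inverted. We
prove the corrected formula and show that the correction is unavoidable.

\section{Introduction}

The edges of a Gaussian graphical model can be selected one at a time, by
testing whether an entry of the covariance matrix $\Sigma=\{\sigma_{ij}\}$, or
of the precision matrix $\Omega=\Sigma^{-1}=\{\omega_{ij}\}$, is zero.
\citet{LR} showed how to do this with Bayes factors when there are thousands of
variables. Their main result (their Lemma~1) is a closed form for the Bayes
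factor against $\omega_{ij}=0$ that remains valid when the variables outnumber
the observations. They complement it with a Bayes factor against
$\sigma_{ij}=0$, a consistency result and exact tail probabilities.

Their derivation evaluates four marginal likelihoods, two for each Bayes factor.
In the conditional case these are integrals over a matrix of regression
coefficients and a residual covariance matrix, and they produce large
determinants that later cancel. The tail probabilities require a separate
calculation, which includes three uses of the Sherman--Morrison--Woodbury
formula. We know of no other proof of these statements. The closest earlier
result is the Bayes factor of \citet{giudici}, which according to \citet{LR}
requires an invertible sample covariance matrix. \citet{arena}, following
Giudici, write the Bayes factor for one edge as a Savage--Dickey density ratio
\citep{dickey}; we rely on these two accounts of Giudici's paper. Closed forms
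for one edge also follow from the clique factorization of \citet{DL93}, as in
the consistency analysis of \citet{niu}. Both \citet{arena} and \citet{niu} use
a different null prior from that of Leday and Richardson (see
Remark~\ref{rem:other}).

This article shows that none of the four marginal likelihoods is needed. We write
Bayes' theorem for the $2\times2$ residual covariance matrix alone and leave its
constant unevaluated. The conditional Bayes factor then follows from one gamma
integral, and the marginal Bayes factor is a special case. The same identity
yields the null distribution without further matrix algebra. The tools are
classical: conjugacy, Dickey's density ratio, the use of Bayes' theorem as an
identity in the parameter \citep{besag}, and the usual way of finding a moment
generating function in an exponential family \citep{BN}. In particular, applying
Dickey's ratio to an edge is not our idea. Our contribution is the reduction of
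all the exact results above to one identity, together with a correction to the
main formula and a complete proof of consistency.

Section~\ref{bg} sets out the model and the identity. Section~\ref{BF} gives the
Bayes factors and their consistency, and Section~\ref{rec} their null
distributions. The proofs are collected in the Appendix. All references to
\citet{LR} are to the arXiv version of March 2018.

\section{Background}
\label{bg}

\subsection{Notation}

Fix $1\le i<j\le p$, let $a=\{i,j\}$, and let $b$ contain the other $p-2$
indices. For a positive definite $p\times p$ matrix $M$, put
\[
 M_{a\mid b}=M_{bb}^{-1}M_{ba},\qquad M_{aa.b}=M_{aa}-M_{ab}M_{bb}^{-1}M_{ba}.
\]
When $p=2$, terms involving $b$ are omitted, so that $M_{aa.b}=M$. The entries
of a symmetric $2\times2$ matrix $C$ are written $c_{ii},c_{ij},c_{jj}$, and its
correlation is $r_C=c_{ij}(c_{ii}c_{jj})^{-1/2}$. We write $|C|$ for the
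determinant and $\etr$ for the exponential of the trace. For $C$ positive
definite and $\nu>1$, the inverse Wishart distribution $IW_2(C,\nu)$ has density
\begin{equation}
\label{iw}
 w(\Psi;C,\nu)=
 \frac{|C|^{\nu/2}}{2^{\nu}\sqrt{\pi}\,\Gamma(\frac{\nu}{2})\Gamma(\frac{\nu-1}{2})}\,
 |\Psi|^{-(\nu+3)/2}\etr\left(-\tfrac12\Psi^{-1}C\right)
\end{equation}
on the positive definite matrices $\Psi$.

\subsection{The Gaussian conjugate model}

Given $\Sigma$, the $n\ge1$ rows of the data matrix $Y$ are independent
$N_p(0,\Sigma)$ vectors. The prior is $\Sigma\sim IW_p(F,\delta)$, where
$\delta>p+1$ and $F$ is positive definite; \citet{LR} write $F=(\delta-p-1)D$.
Define
\[
 S=Y^TY,\qquad T=F+S,\qquad G=F_{aa.b},\qquad Q=T_{aa.b}.
\]
The matrices $T$, $G$ and $Q$ are positive definite for all $n$ and $p$.

Leday and Richardson state their main result for the regression of the columns
$Y_a$ on the columns $Y_b$ that this model induces. With $B=\Sigma_{a\mid b}$
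and $\Psi=\Sigma_{aa.b}$, their hypothesis (their equation~(6)) is
\begin{equation}
\label{reg}
\begin{split}
 \vect(Y_a)\mid Y_b,B,\Psi&\sim N\bigl(\vect(Y_bB),\ \Psi\otimes I_n\bigr),\\
 \vect(B)\mid\Psi&\sim N\bigl(\vect(F_{a\mid b}),\ \Psi\otimes F_{bb}^{-1}\bigr),\\
 \Psi&\sim IW_2(G,\delta),
\end{split}
\end{equation}
with $(B,\Psi)$ independent of $Y_b$. We start from the same hypothesis and
treat $Y_b$ as fixed. Let
\[
 L(\Psi)=\int p(Y_a\mid Y_b,B,\Psi)\,p(B\mid\Psi)\,dB,\qquad
 m_1=\int L(\Psi)\,w(\Psi;G,\delta)\,d\Psi .
\]
Thus $L(\Psi)$ is the density of $Y_a$ given $Y_b$ and $\Psi$, and $m_1$ is the
marginal likelihood. Neither integral will be evaluated.

\begin{proposition}
\label{prop:id}
For every $Y$ and every positive definite $\Psi$,
\begin{equation}
\label{key}
 L(\Psi)\,w(\Psi;G,\delta)=m_1\,w(\Psi;Q,\delta+n).
\end{equation}
\end{proposition}

This is the familiar statement that the data replace $(F,\delta)$ by
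$(T,\delta+n)$. We prove it for every $\Psi$, rather than almost every $\Psi$,
because it will be used on a set of measure zero. The difficulty with versions
of densities discussed by \citet{marin} therefore does not arise.

\section{Bayes factors}
\label{BF}

\subsection{Bayes factor for conditional independence}

Since $\Psi^{-1}=\Omega_{aa}$, the hypothesis $\omega_{ij}=0$ says that
$\Psi=\diag(x,y)$ for some $x,y>0$. The null prior of \citet[equation~(7)]{LR}
is the prior density in \eqref{reg}, restricted to such $\Psi$ and normalized.
Its density with respect to $dB\,dx\,dy$ is
\begin{equation}
\label{null}
 \frac{p(B\mid\Psi)\,w(\Psi;G,\delta)}{h(G,\delta)},\qquad\text{where}\quad
 h(C,\nu)=\int_0^\infty\!\!\int_0^\infty w\bigl(\diag(x,y);C,\nu\bigr)\,dx\,dy .
\end{equation}
This is also the density written out in their appendix. Let $m_0$ be the
marginal likelihood under this prior, and abbreviate
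\[
 k_n(\nu)=
 \frac{\Gamma(\frac{\nu+n}{2})\,\Gamma(\frac{\nu+n-1}{2})\,\Gamma^2(\frac{\nu+1}{2})}
      {\Gamma(\frac{\nu}{2})\,\Gamma(\frac{\nu-1}{2})\,\Gamma^2(\frac{\nu+n+1}{2})}.
\]
The main result is the following.

\begin{lemma}
\label{lem:C}
For all $n\ge1$, $p\ge2$ and $Y$, the Bayes factor $\BFC=m_1/m_0$ defined by
\eqref{reg} and \eqref{null} equals
\begin{equation}
\label{bfc}
 \BFC=k_n(\delta)\,
 \frac{(1-r_G^2)^{\delta/2}}{(1-r_Q^2)^{(\delta+n)/2}}
 \left(\frac{q_{ii}q_{jj}}{g_{ii}g_{jj}}\right)^{1/2}.
\end{equation}
\end{lemma}

\begin{remark}
\label{rem:misprint}
Lemma~1 of \citet{LR} is \eqref{bfc} with the last fraction inverted. This is a
misprint: the quotient of the two marginal likelihoods in their appendix is
\eqref{bfc}, and so is their Lemma~2 when $p=2$. Nor can another proper null
prior give the printed formula. Its marginal likelihood would have to be
$m_0\,q_{ii}q_{jj}/(g_{ii}g_{jj})$. By Proposition~\ref{prop:Z} below,
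$q_{ii}>g_{ii}$ and $q_{jj}>g_{jj}$ for almost every $Y_a$, so this function of
$Y_a$ would have integral greater than one.
\end{remark}

\begin{remark}
\label{rem:other}
A prior obtained by conditioning depends on which function is set to zero
\citep{DL01,CV}. Here one may use $\psi_{ij}$, as in \eqref{null}, or $r_\Psi$,
or $\omega_{ij}$. These choices multiply $dx\,dy$ by $(xy)^{(1-\kappa)/2}$, with
$\kappa=1$, $0$ and $-1$ respectively. The last gives the G-Wishart null prior
of \citet{arena}. The proof of Lemma~\ref{lem:C} covers all three: in
\eqref{bfc}, each $+1$ in the squared gamma functions becomes $+\kappa$, and the
last exponent becomes $\kappa/2$.
\end{remark}

\subsection{Bayes factor for marginal independence}

To test $\sigma_{ij}=0$, \citet[equations~(9)--(11)]{LR} use the model
\begin{equation}
\label{marg}
 \vect(Y_a)\mid\Sigma_{aa}\sim N(0,\Sigma_{aa}\otimes I_n),\qquad
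 \Sigma_{aa}\sim IW_2(F_{aa},\delta'),\qquad \delta'=\delta-p+2.
\end{equation}
The null prior is again the prior density restricted to diagonal matrices and
normalized. Their Lemma~2 is then a special case of Lemma~\ref{lem:C}.

\begin{lemma}
\label{lem:M}
In model \eqref{marg}, the Bayes factor against $\sigma_{ij}=0$ equals
\begin{equation}
\label{bfm}
 \BFM=k_n(\delta')\,
 \frac{(1-r_{F_{aa}}^2)^{\delta'/2}}{(1-r_{T_{aa}}^2)^{(\delta'+n)/2}}
 \left(\frac{t_{ii}t_{jj}}{f_{ii}f_{jj}}\right)^{1/2}.
\end{equation}
\end{lemma}

\subsection{Consistency}

Now let $n\to\infty$ with $p$, $F$ and $\delta$ fixed. The next result does not
require the data to be Gaussian.

\begin{lemma}
\label{lem:cons}
Let the rows of $Y$ be independent and identically distributed, with mean zero,
positive definite covariance $\Sigma$ and finite fourth moments. Let
$(\mathrm{BF},\rho)$ be either $(\BFC,r_{\Sigma_{aa.b}})$ or
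$(\BFM,r_{\Sigma_{aa}})$, so that the null hypothesis is $\rho=0$. Then, almost
surely,
\begin{align*}
 \log\mathrm{BF}&=-\tfrac12\log n+O(\log\log n)&&\text{if }\rho=0,\\
 \log\mathrm{BF}&=-\tfrac n2\log(1-\rho^2)+o(n)&&\text{if }\rho\ne0.
\end{align*}
In particular, $\mathrm{BF}\to0$ under the null hypothesis and
$\mathrm{BF}\to\infty$ otherwise.
\end{lemma}

\begin{remark}
Lemma~3 of \citet{LR} assumes that the sample correlation matrix converges to a
positive definite limit, which here holds almost surely. Their proof under the
null hypothesis uses only that a sample correlation $r$ tends to zero. A rate is
also needed, since $r^2=n^{-1/2}$ would make the Bayes factor diverge. We take
the rate from the law of the iterated logarithm.
\end{remark}

\section{Graph structure recovery}
\label{rec}

\subsection{Scaled Bayes factors}

Leday and Richardson rank edges by the scaled Bayes factors $\sBFC$ and $\sBFM$,
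which are \eqref{bfc} and \eqref{bfm} without their last factors. Their
procedure is therefore unaffected by the misprint. By Remark~\ref{rem:other}
with $\kappa=0$, each scaled version is, up to a constant that does not involve
$Y$, the Bayes factor obtained by conditioning on a zero correlation.

\subsection{Null distributions and error control}

The data enter \eqref{bfc} only through the increment $Z=Q-G$. Its distribution
is found by integrating \eqref{key} over $Y_a$. We write $W_2(\Psi,n)$ for the
law of $X^TX$, where $X$ has $n$ independent $N_2(0,\Psi)$ rows.

\begin{proposition}
\label{prop:Z}
In model \eqref{reg}, $Z\mid Y_b,\Psi\sim W_2(\Psi,n)$.
\end{proposition}

\begin{corollary}
\label{cor:tail}
Let $n\ge2$, and let $R$ be a symmetric random variable with
$R^2\sim Beta(1/2,(n-1)/2)$. In model \eqref{reg} with $\Psi$ fixed and
diagonal, the conditional law of $r_Z$ given $(Y_b,z_{ii},z_{jj})$ is that of
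$R$. The conditional probability that $\sBFC$ exceeds its observed value is
\[
 \Pr\bigl(|R+\gamma|>|r_Z^{\mathrm{obs}}+\gamma|\bigr),\qquad
 \gamma=g_{ij}(z_{ii}z_{jj})^{-1/2}.
\]
The same holds for $\sBFM$ in model \eqref{marg} with $\Sigma_{aa}$ diagonal, on
replacing $(G,Z)$ by $(F_{aa},S_{aa})$ and omitting $Y_b$.
\end{corollary}

When $F$ is diagonal, as in the applications of \citet{LR}, we have $\gamma=0$
and recover their beta tail probability. As in their work, the probability for
$\sBFC$ averages over the prior of $B$.

\begin{remark}
The expression for $Z$ in their Proposition~4 is not needed above, but it also
follows. By \eqref{reg}, $L(\Psi)$ is a normal density with mean
$\vect(Y_bF_{a\mid b})$ and covariance $\Psi\otimes(I_n+Y_bF_{bb}^{-1}Y_b^T)$.
Comparing the coefficients of $\Psi^{-1}$ in the exponents of \eqref{key} gives
\[
 Z=(Y_a-Y_bF_{a\mid b})^T(I_n+Y_bF_{bb}^{-1}Y_b^T)^{-1}(Y_a-Y_bF_{a\mid b}).
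\]
\end{remark}

\section{Future work}

Corollary~\ref{cor:tail} takes $F$ and $\delta$ as fixed, whereas in practice
the data are standardized and $\delta$ is estimated. It would be useful to bound
the effect of these steps on the tail probabilities, and to describe the null
distribution at a fixed value of $B$. Lemma~\ref{lem:cons} also leaves open the
case in which $p$ grows with $n$.

\begin{thebibliography}{99}

\bibitem[Arena et~al.(2026)]{arena}
Arena, G., Waldorp, L., and Marsman, M. (2026).
What is your prior worth? Effective sample size and sample size planning for
Gaussian graphical models. arXiv:2606.22687.

\bibitem[Barndorff-Nielsen(1978)]{BN}
Barndorff-Nielsen, O. (1978).
\emph{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Besag(1989)]{besag}
Besag, J. (1989).
A candidate's formula: a curious result in Bayesian prediction.
\emph{Biometrika}, 76:183.

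\bibitem[Consonni and Veronese(2008)]{CV}
Consonni, G. and Veronese, P. (2008).
Compatibility of prior specifications across linear models.
\emph{Statistical Science}, 23:332--353.

\bibitem[Dawid and Lauritzen(1993)]{DL93}
Dawid, A.~P. and Lauritzen, S.~L. (1993).
Hyper Markov laws in the statistical analysis of decomposable graphical models.
\emph{Annals of Statistics}, 21:1272--1317.

\bibitem[Dawid and Lauritzen(2001)]{DL01}
Dawid, A.~P. and Lauritzen, S.~L. (2001).
Compatible prior distributions. In \emph{Bayesian Methods with Applications to
Science, Policy and Official Statistics}. Eurostat.

\bibitem[Dickey(1971)]{dickey}
Dickey, J.~M. (1971).
The weighted likelihood ratio, linear hypotheses on normal location parameters.
\emph{Annals of Mathematical Statistics}, 42:204--223.

\bibitem[Giudici(1995)]{giudici}
Giudici, P. (1995).
Bayes factors for zero partial covariances.
\emph{Journal of Statistical Planning and Inference}, 46:161--174.

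\bibitem[Hartman and Wintner(1941)]{HW}
Hartman, P. and Wintner, A. (1941).
On the law of the iterated logarithm.
\emph{American Journal of Mathematics}, 63:169--176.

\bibitem[Leday and Richardson(2018)]{LR}
Leday, G.~G.~R. and Richardson, S. (2018).
Fast Bayesian inference in large Gaussian graphical models. arXiv:1803.08155.

\bibitem[Marin and Robert(2010)]{marin}
Marin, J.-M. and Robert, C.~P. (2010).
On resolving the Savage--Dickey paradox.
\emph{Electronic Journal of Statistics}, 4:643--654.

\bibitem[Niu et~al.(2019)]{niu}
Niu, Y., Pati, D., and Mallick, B.~K. (2019).
Bayesian graph selection consistency under model misspecification.
arXiv:1901.04134.

\end{thebibliography}

\appendix
\section{Proofs}

The first two proofs make up the whole proof of the main result.

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Let $U$ be the $p\times2$ matrix with row blocks $U_a=I_2$ and $U_b=-B$. Then
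$YU=Y_a-Y_bB$, and expanding both sides shows that, for positive definite $M$,
\[
 U^TMU=M_{aa.b}+(B-M_{a\mid b})^TM_{bb}(B-M_{a\mid b}).
\]
Write $\pi_{M,\nu}(B,\Psi)$ for the prior density in \eqref{reg} with $(M,\nu)$
in place of $(F,\delta)$. As functions of $(B,\Psi)$,
\begin{align*}
 \pi_{M,\nu}(B,\Psi)&\propto
   |\Psi|^{-(\nu+p+1)/2}\etr\left(-\tfrac12\Psi^{-1}U^TMU\right),\\
 p(Y_a\mid Y_b,B,\Psi)&\propto
   |\Psi|^{-n/2}\etr\left(-\tfrac12\Psi^{-1}U^TSU\right).
\end{align*}
Since $F+S=T$, it follows that
$p(Y_a\mid Y_b,B,\Psi)\,\pi_{F,\delta}(B,\Psi)=c\,\pi_{T,\delta+n}(B,\Psi)$ at
every $(B,\Psi)$, for some $c>0$ not depending on $(B,\Psi)$. Integrating over
$B$ and $\Psi$ shows that $c=m_1$. Integrating over $B$ alone gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:C}]
Put $\Psi=\diag(x,y)$ in \eqref{key} and integrate over $x,y>0$. By
\eqref{null}, the result is $m_0\,h(G,\delta)=m_1\,h(Q,\delta+n)$. To find $h$,
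note that on diagonal matrices \eqref{iw} is a function of $x$ times a function
of $y$. Using $|C|=c_{ii}c_{jj}(1-r_C^2)$ and
\[
 \int_0^\infty x^{-(\nu+3)/2}e^{-c/(2x)}\,dx
 =\Gamma\left(\tfrac{\nu+1}{2}\right)(2/c)^{(\nu+1)/2}\qquad(c>0),
\]
we obtain
\[
 h(C,\nu)=
 \frac{2\,\Gamma^2(\frac{\nu+1}{2})}
      {\sqrt\pi\,\Gamma(\frac{\nu}{2})\Gamma(\frac{\nu-1}{2})}\,
 \frac{(1-r_C^2)^{\nu/2}}{(c_{ii}c_{jj})^{1/2}} .
\]
Hence $m_1/m_0=h(G,\delta)/h(Q,\delta+n)$ is given by \eqref{bfc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Model \eqref{marg} and its null prior are the two-variable case of \eqref{reg}
and \eqref{null}, with data $Y_a$ and hyperparameters $F_{aa}$ and $\delta'>3$.
In that case $G=F_{aa}$ and $Q=T_{aa}$, so \eqref{bfc} becomes \eqref{bfm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
By the previous proof it suffices to treat $\BFC$. Let
$\varepsilon_n=(n^{-1}\log\log n)^{1/2}$. The average of $n$ independent,
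identically distributed variables with finite variance differs from their mean
by $O(\varepsilon_n)$ almost surely \citep{HW}. Applying this to the entries of
$S/n$ gives $T/n=\Sigma+O(\varepsilon_n)$. The maps $M\mapsto M_{aa.b}$ and
$C\mapsto r_C$ are smooth on positive definite matrices, so
\[
 Q/n=(T/n)_{aa.b}=\Sigma_{aa.b}+O(\varepsilon_n),\qquad
 r_Q=\rho+O(\varepsilon_n).
\]
The last factor of \eqref{bfc} is therefore asymptotic to a positive multiple of
$n$. Since $\Gamma(x+s)/\Gamma(x)\sim x^s$ as $x\to\infty$, the factor
$k_n(\delta)$ is asymptotic to a positive multiple of $n^{-3/2}$. Thus
\[
 \log\BFC=-\tfrac12\log n-\tfrac{\delta+n}{2}\log(1-r_Q^2)+O(1).
\]
If $\rho=0$, the second term is $O(n\varepsilon_n^2)=O(\log\log n)$. Otherwise
$0<\rho^2<1$, and that term is $-\frac n2\log(1-\rho^2)+o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Z}]
By \eqref{key} and \eqref{iw},
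$L(\Psi)=c(Y)\,|\Psi|^{-n/2}\etr(-\frac12\Psi^{-1}Z)$, where $c(Y)$ does not
depend on $\Psi$. For symmetric $\Lambda$ near zero, the matrix
$\Psi'=(\Psi^{-1}+\Lambda)^{-1}$ is positive definite, and $L(\Psi')$ is a
probability density in $Y_a$. Hence
\[
 \int\etr\left(-\tfrac12\Lambda Z\right)L(\Psi)\,dY_a
 =\frac{|\Psi'|^{n/2}}{|\Psi|^{n/2}}\int L(\Psi')\,dY_a
 =|I_2+\Psi\Lambda|^{-n/2}.
\]
A moment generating function that is finite near zero determines the
distribution, so the conditional law of $Z$ depends only on $\Psi$ and $n$. We
may therefore identify it by taking $p=2$, where $Z=Y^TY\sim W_2(\Psi,n)$ by
definition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
By Proposition~\ref{prop:Z}, given $Y_b$ we may represent $Z$ as $X^TX$, where
the two columns of $X$ are independent, centred, spherical normal vectors in
$\mathbb{R}^n$. Their directions are independent and uniform, and are
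independent of their squared lengths $z_{ii}$ and $z_{jj}$. Now $r_Z$ is the
inner product of the two directions. By rotation invariance it has the law of
$\xi_1/\|\xi\|$ with $\xi\sim N_n(0,I_n)$, which is the law of $R$. Finally,
$\sBFC$ is a strictly increasing function of
\[
 |r_Q|=|r_Z+\gamma|
 \left\{\frac{z_{ii}z_{jj}}{(g_{ii}+z_{ii})(g_{jj}+z_{jj})}\right\}^{1/2},
\]
in which only $r_Z$ is random under the conditioning. The statement for $\sBFM$
is again the two-variable case.
\end{proof}

\end{document}
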